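\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{rem}[defi]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\htau}{\widehat\tau}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Short Proofs for Censored Exceedance Times]{Short Proofs of the Limit Theorems for Censored Exceedance Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns Sande's estimator of hitting time statistics, which is computed from one finite record of a process. We give short proofs of its strong law of large numbers and its central limit theorem.

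Both proofs rest on one observation: the value substituted for a censored hitting time exceeds the true value by at most a bounded amount. The transit times and the Kakutani skyscraper of the original proof are then unnecessary. The hypotheses also become weaker. In particular, each moment condition in the strong law drops by one order.
\end{abstract}

\maketitle

\section{Introduction}

The return period of an extreme event is the expected waiting time until it occurs. Given a long record of an ergodic process, one can estimate it by starting a clock at every time point and averaging the waiting times. For a constant threshold this estimator appears in e.g.\ \cite{Lestang}. Some clocks are still running when the record ends, so their waiting times are censored and have to be replaced.

Sande \cite{Sande} treated a general class of replacements, with thresholds that may vary in time. The main theoretical result of that article is that the adjusted estimator obeys the same limit laws as the uncensored one. It comes in two parts, a strong law \cite[Theorem A.6]{Sande} and a central limit theorem \cite[Theorem A.8]{Sande}. The proof bounds the censoring error by a power of a transit time, namely the gap between the two visits to a fixed set that enclose the end of the record. Moments of this gap are obtained from the Kakutani skyscraper. A further lemma shows that averaged powers of the errors vanish, and lagged products are then handled by the Cauchy--Schwarz inequality.

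We prove both parts without these steps. The main idea is to compare each replacement with the hitting time it replaces. In a record of length $T$, the hitting time $\tau_t$ started at $t$ is censored exactly when $T-t\leq\tau_t$. Its replacement is $T-t+\Lambda$ with $\Lambda$ bounded, and this is at most $\tau_t+\Lambda$. The error is therefore controlled by the hitting times themselves. One truncation gives all three assertions of the strong law, and the Borel--Cantelli lemma shows that the error is negligible in the central limit theorem. The only limit theorems we import for the uncensored sums are the two classical ones that \cite{Sande} also takes as given.

The two finishing steps are borrowed. The truncation is the usual proof of Maker's ergodic theorem \cite{Maker}, see also \cite{Breiman}. The Borel--Cantelli step is the standard argument, looking backwards in time as in \cite{Loynes}, that a stationary infinite-server queue holds finitely many customers, see e.g.\ \cite{BaccelliSodre,Moyal}. Censored hitting times play the role of the customers still in service. Our contribution is the reduction of Sande's theorems to these arguments.

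Section~\ref{sec:std} states the classical results. Section~\ref{sec:est} defines the estimator and describes the consequences for return periods. The general theorems and their proofs are in Appendix~\ref{sec:proofs}.

\section{Standard Limit Theorems}\label{sec:std}

We write $\N=\{0,1,2,\dots\}$ and $x\vee y=\max(x,y)$, with the conventions $\min\emptyset=\infty$ and $0^0=1$.

\begin{defi}
A process $X=\{X_t\}_{t\in\Z}$ is \emph{ergodic} if it is strictly stationary and its law gives mass $0$ or $1$ to every measurable shift-invariant set. A strictly stationary process is \emph{strongly mixing} if
$$\lim_{n\to\infty}\ \sup\big|\PP(A\cap B)-\PP(A)\PP(B)\big|=0,$$
where the supremum is over $A\in\sigma(X_t:t\leq0)$ and $B\in\sigma(X_t:t\geq n)$.
\end{defi}

\begin{thm}[Birkhoff \cite{Birkhoff}]\label{thm:birkhoff}
If $X$ is ergodic and $h$ is a measurable functional with $\E|h(X)|<\infty$, then almost surely
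$$\frac1T\sum_{t=0}^{T-1}h\big(\{X_{t+u}\}_{u\in\Z}\big)\to\E[h(X)].$$
\end{thm}

\begin{thm}[Denker \cite{Denker}, Mori and Yoshihara \cite{MoriYoshihara}]\label{thm:denker}
Let $X$ be real-valued, strictly stationary and strongly mixing, with $\E[X_0]=0$ and $\E[X_0^2]<\infty$. Put $S_T=\sum_{t=0}^{T-1}X_t$ and $\sigma_T^2=\Var[S_T]$. If $\sigma_T\to\infty$ and the variables $S_T^2/\sigma_T^2$ are uniformly integrable, then $S_T/\sigma_T$ converges in distribution to $\mathcal N(0,1)$.
\end{thm}

\section{Estimation of Exceedance Times from a Finite Record}\label{sec:est}

We use the setting of \cite{Sande}, with shorter notation.

\begin{defi}
Let $V=\{V_t\}_{t\in\Z}$ be an $\R^N$-valued process, and let $\beta=\{\beta_s\}_{s\in\N}$ be a sequence of Borel subsets of $\R^N$. The \emph{hitting time} started at $t\in\Z$ is
$$\tau_t=\tau_\beta(V,t)=\min\{s\in\N:V_{t+s}\in\beta_s\}.$$
For $0\leq t<T$ we call $\tau_t$ \emph{censored} if $\tau_t\geq T-t$, and we put
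$$\htau_{T,t}=
\begin{cases}
\tau_t, & \tau_t<T-t,\\
T-t+\Lambda_{T,t}, & \tau_t\geq T-t.
\end{cases}$$
The $\Lambda_{T,t}$ may be any random variables for which $\htau_{T,t}\in\N\cup\{\infty\}$.
\end{defi}

The estimator of $\E[f(\tau_0)]$ is $T^{-1}\sum_{t=0}^{T-1}f(\htau_{T,t})$. We study it under two conditions:
\begin{gather}
\{\tau_t\}_{t\in\Z}\text{ is ergodic, and }\tau_0<\infty\text{ almost surely},\label{eq:erg}\\
\limsup_{T\to\infty}\ \max_{0\leq t<T}|\Lambda_{T,t}|<\infty\text{ almost surely}.\label{eq:bdd}
\end{gather}
By \eqref{eq:bdd}, almost surely only finitely many $T$ produce an infinite $\htau_{T,t}$. The value given to a function at $\infty$ thus has no effect on any limit below, and we take it to be $0$.

\subsection{Stationary Case}

The choice of $\Lambda$ used in practice in \cite{Sande} continues the record from its beginning:
$$\Lambda_{T,t}=\min\{0\leq u<T:V_u\in\beta_{T-t+u}\}.$$
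Suppose that $V$ is ergodic and that every $\beta_s$ contains a fixed Borel set $\widetilde\beta$ with $\PP(V_0\in\widetilde\beta)>0$. By Theorem~\ref{thm:birkhoff}, the first visit $\theta\geq0$ of $V$ to $\widetilde\beta$ is almost surely finite. We have $\tau_0\leq\theta$, and $\Lambda_{T,t}\leq\theta$ whenever $T>\theta$. Since $\{\tau_t\}$ inherits ergodicity from $V$, both \eqref{eq:erg} and \eqref{eq:bdd} hold.

Theorem~\ref{thm:lln} then gives, almost surely,
\begin{equation}\label{eq:mean}
\frac1T\sum_{t=0}^{T-1}\htau_{T,t}\to\E[\tau_0].
\end{equation}
This remains true when $\E[\tau_0]=\infty$, as we see by applying the theorem to the bounded function $\min(x,n)$ and letting $n\to\infty$. Hence \eqref{eq:mean} needs no moment condition, whereas \cite{Sande} assumes $\E[\theta^2]<\infty$. The fluctuations in \eqref{eq:mean} are the subject of Theorem~\ref{thm:clt}.

\subsection{Non-Stationary Case}

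The reduction in \cite[Proposition 3.4]{Sande} applies as before. Suppose that $\widetilde V_t=G_t(V_t)$ is ergodic for some injective Borel maps $G_t$. Fix $u\in\Z$ and put $\alpha_s=G_{u+s}(\beta_s)$. Injectivity gives $\tau_\beta(V,u)=\tau_\alpha(\widetilde V,u)$, so we can estimate the statistics of this hitting time by using our results for $\widetilde V$ and $\alpha$.

\appendix
\section{General Results and Proofs}\label{sec:proofs}

From here on $V$, $\beta$ and $\Lambda$ are arbitrary, subject to \eqref{eq:erg} and \eqref{eq:bdd}. We first bound the censoring error. We do so for functions of two hitting times, so that lagged products need no separate argument.

\begin{lemm}\label{lem:bound}
Let $i\in\N$, and let $g:\N^2\to\R$ satisfy $|g(x,y)|\leq C\big(1+(x\vee y)\big)^r$ for some $C,r\in[0,\infty)$. Put $Y_t=\tau_{t-i}\vee\tau_t$ and
$$R_T=\sum_{t=0}^{T-1}(1+Y_t)^r\,\1(Y_t\geq T-t).$$
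There is a finite random variable $K$ such that almost surely, for all large $T$,
$$\sum_{t=i}^{T-1}\big|g(\htau_{T,t-i},\htau_{T,t})-g(\tau_{t-i},\tau_t)\big|\leq KR_T.$$
\end{lemm}

\begin{proof}
Let $L$ be one plus the limit superior in \eqref{eq:bdd}. A censored $\tau_u$ satisfies $T-u\leq\tau_u$. Hence, for all large $T$,
$$\htau_{T,u}\leq\tau_u+L,\qquad 0\leq u<T.$$
The term with index $t$ is therefore at most $2C(1+Y_t+L)^r\leq K(1+Y_t)^r$, where $K=2C(1+L)^r$. If $Y_t<T-t$, then neither $\tau_{t-i}$ nor $\tau_t$ is censored, and the term is zero.
\end{proof}

For the strong law it now suffices to show that $R_T/T\to0$.

\begin{thm}\label{thm:lln}
Assume \eqref{eq:erg} and \eqref{eq:bdd}. Let $f:\N\to\R$ satisfy $|f(x)|\leq C_1+C_2x^p$ for some $p,C_1,C_2\in[0,\infty)$. The following limits hold almost surely.
\begin{enumerate}
\item[(a)] For $s\in\R$,
$$\frac1T\sum_{t=0}^{T-1}\1\big(f(\htau_{T,t})>s\big)\to\PP\big(f(\tau_0)>s\big).$$
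\item[(b)] If $\E[\tau_0^p]<\infty$, then
$$\frac1T\sum_{t=0}^{T-1}f(\htau_{T,t})\to\E[f(\tau_0)].$$
\item[(c)] If $\E[\tau_0^{2p}]<\infty$ and $i\in\N$, then
$$\frac1T\sum_{t=i}^{T-1}f(\htau_{T,t-i})f(\htau_{T,t})\to\E[f(\tau_0)f(\tau_i)].$$
\end{enumerate}
\end{thm}

\begin{proof}
With $\tau$ in place of $\htau$, all three limits follow from Theorem~\ref{thm:birkhoff}. Apply Lemma~\ref{lem:bound} with $g(x,y)$ equal to $\1(f(y)>s)$, $f(y)$ and $f(x)f(y)$, and with $r=0$, $p$ and $2p$ respectively, taking $i=0$ in the first two cases. It remains to prove that $R_T/T\to0$ almost surely. In each case $(1+Y_0)^r\leq(1+\tau_{-i})^r+(1+\tau_0)^r$ is integrable.

Fix $m\in\N$. At most $m$ indices $t<T$ satisfy $T-t\leq Y_t\leq m$, so
$$R_T\leq m(1+m)^r+\sum_{t=0}^{T-1}(1+Y_t)^r\,\1(Y_t>m).$$
By Theorem~\ref{thm:birkhoff} we get, almost surely for every $m\in\N$,
$$\limsup_{T\to\infty}\frac{R_T}{T}\leq\E\big[(1+Y_0)^r\,\1(Y_0>m)\big].$$
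Since $Y_0$ is finite, the right side tends to $0$ as $m\to\infty$ by dominated convergence.
\end{proof}

For the central limit theorem it suffices to show that $R_T$ is bounded in probability.

\begin{thm}\label{thm:clt}
Assume \eqref{eq:erg} and \eqref{eq:bdd}, let $f$ be as in Theorem~\ref{thm:lln}, and suppose that $\E[\tau_0]$ and $\E[f(\tau_0)^2]$ are finite. Put
$$\M_T=\sum_{t=0}^{T-1}f(\tau_t),\qquad
\widehat\M_T=\sum_{t=0}^{T-1}f(\htau_{T,t}),\qquad
\sigma_T^2=\Var[\M_T].$$
Suppose that $\{\tau_t\}$ is strongly mixing, that $\sigma_T\to\infty$, and that the variables $(\M_T-\E[\M_T])^2/\sigma_T^2$ are uniformly integrable. Then $(\widehat\M_T-\E[\M_T])/\sigma_T$ converges in distribution to $\mathcal N(0,1)$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:denker}, applied to $f(\tau_t)-\E[f(\tau_0)]$, gives the conclusion with $\M_T$ in place of $\widehat\M_T$. By Slutsky's theorem we need only show that $(\widehat\M_T-\M_T)/\sigma_T\to0$ in probability. Lemma~\ref{lem:bound}, with $i=0$, $r=p$ and $g(x,y)=f(y)$, gives $|\widehat\M_T-\M_T|\leq KR_T$ with probability tending to $1$. As $K$ is finite and does not vary with $T$, it is enough that $R_T/\sigma_T\to0$ in probability.

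Substitute $k=T-t$ and shift time by $T$. By stationarity, $R_T$ has the same law as the sum of the first $T$ terms of
$$R=\sum_{k=1}^\infty(1+\tau_{-k})^p\,\1(\tau_{-k}\geq k).$$
We have $\sum_{k\geq1}\PP(\tau_{-k}\geq k)=\E[\tau_0]<\infty$. By the Borel--Cantelli lemma, almost surely only finitely many terms of $R$ are non-zero, so $R<\infty$. For every $\epsilon>0$ we conclude that
\[
\PP(R_T>\epsilon\sigma_T)\leq\PP(R>\epsilon\sigma_T)\to0.\qedhere
\]
\end{proof}

We finish by checking that these results contain the original ones.

\begin{rem}
Theorems A.6 and A.8 of \cite{Sande} assume \eqref{eq:bdd}, the same growth bound on $f$, and that every $\beta_s$ contains a fixed set $\widetilde\beta$. Ergodicity of $\{\tau_t\}$ is the standing assumption of \cite[Section 3.1]{Sande}. The moment conditions there concern the hitting time $\theta=\min\{s\in\N:V_s\in\widetilde\beta\}$, and they compare with ours as follows.
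\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Result & Finite in \cite{Sande} & Finite here\\
\hline
Theorem~\ref{thm:lln}(a) & $\E[\theta]$ & $\tau_0$\\
Theorem~\ref{thm:lln}(b) & $\E[\theta^{p+1}]$ & $\tau_0$ and $\E[\tau_0^{p}]$\\
Theorem~\ref{thm:lln}(c) & $\E[\theta^{2p+1}]$ & $\tau_0$ and $\E[\tau_0^{2p}]$\\
Theorem~\ref{thm:clt} & $\E[\theta^{\max(2p,p+1)}]$ & $\E[\tau_0]$ and $\E[f(\tau_0)^2]$\\
\hline
\end{tabular}
\end{center}
Since $\tau_0\leq\theta$, each condition in the middle column implies the one on its right. For $f(x)=x^p$ and $i=0$, our moment conditions in (b) and (c) say only that the quantity being estimated is finite.
\end{rem}

\begin{rem}
The statement of \cite[Theorem A.8]{Sande} differs from ours in two further details. It prints $\sigma_T^2=\Var[\M_T^2]$, a misprint for the $\Var[\M_T]$ used in its proof and in \cite[Theorem 2.7 and (3.10)]{Sande}. It also asks for uniform integrability of the uncentred variables $\M_T^2/\sigma_T^2$. That condition implies ours, because a uniformly integrable family has bounded means and
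$$\frac{(\M_T-\E[\M_T])^2}{\sigma_T^2}\leq\frac{2\M_T^2}{\sigma_T^2}+2\,\E\left[\frac{\M_T^2}{\sigma_T^2}\right].$$
\end{rem}

\end{document}
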